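# A Pigeonhole Proof of Lower Bounds on Learning Random Structures with Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Angluin, Eisenstat, Kontorovich and Reyzin that, under an arbitrary distribution on examples, polynomially many statistical queries do not suffice to weakly learn random DNF formulas, log-depth decision trees or deterministic finite acceptors. For acceptors, the pigeonhole principle replaces their main probability estimate, and the probability that the target defeats the learner rises from a constant to $1-o(1)$.

## 1 Introduction

Under the uniform distribution, random log-depth decision trees and random DNF formulas are learnable in polynomial time, as shown by Jackson and Servedio [8] and Sellie [11]. In the worst case these classes are hard in the statistical query model of Kearns [9]. They contain superpolynomially many parity functions, and Blum et al. [3] show that so many uncorrelated concepts cannot be weakly learned with polynomially many queries.

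Angluin, Eisenstat, Kontorovich and Reyzin [2] prove that random targets are also hard if the distribution on examples may depend on the target. Their result has three parts, for DNF formulas, decision trees and deterministic finite acceptors (DFAs). We know of no proof other than theirs, in which the DFA case is the hardest.

### 1.1 Learning DFAs

Whether random DFAs are learnable under the uniform distribution was asked in [2] and again by Fish and Reyzin [6]. A recent preprint of Cheng [5] gives a polynomial time algorithm that uses random examples. Giapitzakis et al. [7] prove a statistical query lower bound under the uniform distribution in a different model, semiautomata over large alphabets.

The lower bound in [2] grows disjoint trees from two states $q_0,q_1$ and seeks strings that take pairs of leaves back to $\{q_0,q_1\}$ while avoiding the trees. Such a string is found with constant probability by inclusion-exclusion. This requires estimates of order $n^{-2}$ for the success of one string and of order $n^{-4}$ for the joint success of two. The second estimate is delicate, because strings with a common suffix can share the final parts of their paths; compare [5, Section 3]. Martinsson [10] treats the related problem of merging two states by a second moment calculation.

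### 1.2 Lower Bounds

We prove all three parts of the theorem without assuming any earlier lower bound. The main simplification is that a pair of states never has to reach a prescribed destination. It is enough that two strings take it to the *same* destination, and such strings exist because there are $n^3$ strings of length $3\log n$ and fewer than $n^2$ unordered pairs of states. This removes the trees, the return paths and the inclusion-exclusion. The only probability estimate we make about the transitions is the birthday bound along one string. For formulas and decision trees, one averaging argument replaces two reductions that simulate the learner's oracle.

Several ingredients are borrowed. The embeddings of parity in formulas and trees, the use of copied variables, and the idea of running a DFA from two states and exchanging two transitions all come from [2]. Lemma 1 is a form of the bound of Blum et al. [3], proved in the manner of Szörényi [13] with the query decomposition of Bshouty and Feldman [4]. The array in Section 2.3 resembles Sherstov's pattern matrices [12], and averaging over symmetries is a familiar source of hardness; see, for example, [1]. The new ingredients are the detours of Section 5 and a rule for choosing them that is unaffected by the exchanges.

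## 2 Preliminaries

Let $\Sigma=\{0,1\}$. A concept is a map $f:X\to\Sigma$, where $X$ is a finite set of binary strings. Logarithms are to base 2, nonintegral sizes are rounded down, and $n$ is sufficiently large.

### 2.1 Learning with Statistical Queries

For a target $f$ and a distribution $D$ on $X$, a statistical query consists of a function $\chi:X\times\Sigma\to\Sigma$ and a tolerance $\tau$. The oracle may answer with any number within $\tau$ of $\mathrm E_{x\sim D}[\chi(x,f(x))]$.

Throughout, $A$ is an arbitrary randomized algorithm, with no limit on its computation, and $p$ is a positive integer. A run of $A$ *succeeds* if it makes at most $p$ queries, each of tolerance at least $1/p$, and outputs a hypothesis $h$ with $\Pr_D[h\ne f]\le 1/2-1/p$. We say that $A$ *$p$-learns* $f$ if, for every $D$ and every valid oracle, it succeeds with probability at least $1/p$.

If $A$ weakly learns a random target with polynomially many statistical queries in the sense of [2], then for some polynomial $p=p(n)$ it $p$-learns the target with probability $1-o(1)$. In each of the three cases we show that this probability is $o(1)$.

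### 2.2 Orthogonal Concepts

Call concepts $f_1,\dots,f_N$ *orthogonal* if, under some one distribution $D$, every two of them agree with probability exactly $1/2$. Parities of distinct sets of independent fair bits are an example. We bound the number of the $f_i$ that $A$ can $p$-learn.

In this subsection write labels as $\pm1$ and put $\langle f,g\rangle=\mathrm E_D[fg]$, so that the $f_i$ are orthonormal. Say that $g:X\to[-1,1]$ *detects* $f_i$ if $|\langle f_i,g\rangle|\ge1/p$. Bessel's inequality gives $\sum_i\langle f_i,g\rangle^2\le1$, so $g$ detects at most $p^2$ of them.

Every query has the form $\chi(x,b)=u(x)+b\,g(x)$ with $|g|\le1$, and its exact answer for $f_i$ is $\mathrm E_D[u]+\langle f_i,g\rangle$. Let the oracle for $f_i$ return $\mathrm E_D[u]$ whenever the tolerance permits, and the exact answer otherwise.

Fix the coins of $A$ and consider the reference run in which every query receives the answer $\mathrm E_D[u]$. This run does not depend on $i$. If a successful run on $f_i$ departs from it, then the function $g$ of one of the first $p$ reference queries detects $f_i$. If a successful run does not depart from it, then the reference hypothesis detects $f_i$. So at most $(p+1)p^2\le2p^3$ of the $N$ runs succeed. Averaging over the coins, the $N$ success probabilities sum to at most $2p^3$, and at most $2p^4$ of them can be $1/p$ or more.

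**Lemma 1.** *An algorithm $p$-learns at most $2p^4$ members of any orthogonal family.*

### 2.3 Renaming Variables

Let $1\le r\le n$. A concept $f$ on $\Sigma^n$ *has a $(k,r)$-parity* if at most $r$ of its variables can be replaced by constants and literals over $z_1,\dots,z_k$ so that $f$ becomes $z_1\oplus\dots\oplus z_k$, whatever the values of its other variables. We show that few renamings of such a concept can be learned.

By setting further variables to 0, assume that exactly $r$ are replaced. Arrange the variables in an array with $r$ rows and $m=\lfloor n/r\rfloor$ columns, with the replaced variables in the first column. Set any leftover variables to 0. To generate an example, draw a uniform $k\times m$ bit matrix $Z$, and fill column $j$ of the array with the $r$ values that the replacement gives when $z$ is column $j$ of $Z$.

For $s\in\{1,\dots,m\}^k$, obtain $f_s$ from $f$ by the following renaming. In each row whose first variable is replaced by $z_i$ or $\neg z_i$, exchange the variables in columns $1$ and $s_i$. On our example, $f_s$ takes the value
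$$Z_{1,s_1}\oplus\dots\oplus Z_{k,s_k}.$$
Hence the $m^k$ concepts $f_s$ are orthogonal.

For every permutation $\pi$ of the variables, the renamed concepts $\pi f_s$ are orthogonal under the renamed distribution, so $A$ $p$-learns at most $2p^4$ of them. When $\pi$ is uniform, each $\pi f_s$ has the same distribution as $\pi f$. Therefore $A$ $p$-learns $\pi f$ with probability at most $2p^4/m^k$. Averaging over $f$ gives the following.

**Lemma 2.** *Let $f$ be a random concept on $\Sigma^n$ whose distribution is invariant under permutations of the variables. If $f$ has a $(k,r)$-parity with probability at least $1-\eta$, then*
$$\Pr[A\ p\text{-learns }f]\le\eta+2p^4\lfloor n/r\rfloor^{-k}.$$

## 3 Random DNF Formulas

A random formula with few terms is usually read once, and its literals can then be replaced at will.

### 3.1 Model

The target is a disjunction of $t$ independent terms. Each term is a conjunction of a uniformly chosen set of $w$ of the $n$ variables. In the general model each occurrence of a variable is negated independently with probability $1/2$; in the monotone model none is. Both models are invariant under permutations of the variables.

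### 3.2 Embedding Parity

Suppose that $tw\le n$, $1\le k\le w$ and $2^{k-1}\le t$. Two given terms share a variable with probability at most $w^2/n$. So with probability at least $1-(tw)^2/n$, no variable occurs twice.

In that case, assign a separate term to each of the $2^{k-1}$ strings $a\in\Sigma^k$ of odd parity. Replace the variables of this term so that $k$ of its literals express $z_1=a_1,\dots,z_k=a_k$ and the rest are true. Make all literals in the remaining terms false. This is a $(k,tw)$-parity, so Lemma 2 gives
$$\Pr[A\ p\text{-learns }f]\le\frac{(tw)^2}{n}+2p^4\left\lfloor\frac n{tw}\right\rfloor^{-k}.\tag{1}$$
Take $t=n^{1/3}$, $w=\log n$ and $k=\frac13\log n$.

**Theorem 1.** *Any algorithm $p$-learns a random monotone or general DNF formula with $n$ variables, $n^{1/3}$ terms and $\log n$ variables per term with probability at most $O(n^{-1/3}\log^2n)+p^4n^{-\Omega(\log n)}$. In particular, polynomially many statistical queries do not suffice for weak learning under arbitrary distributions.*

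### 3.3 Extensions

Suppose only that $t,w\to\infty$ and $tw=o(\sqrt n)$. With $k=\min(w,\log t)$, the right side of (1) is still $o(1)$ for every polynomial $p$. This covers the variations in [2, Section 3.5].

## 4 Random Decision Trees

Here it is enough that no variable repeats in a small part of the tree.

### 4.1 Model

The target is a complete binary tree of depth $d=\log n$, with each node named by the string of answers that leads to it. From the root down, each internal node receives a variable chosen uniformly from those not used by its ancestors. Each pair of sibling leaves receives the labels 0 and 1 in an independent random order. This model is also invariant under permutations of the $n$ variables.

### 4.2 Embedding Parity

Let $k=\lfloor d/3\rfloor$. For each $a\in\Sigma^k$, take the path from the root to $a0^{d-1-k}$, a parent of two leaves. Together these paths have at most $r=2^kd$ nodes. When their variables are revealed from the root down, each is uniform on at least $n-d$ choices. So a repetition has probability at most $\binom r2/(n-d)\le r^2/n$.

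Suppose there is none. For $i=1,\dots,k$, replace the variables at depth $i-1$ by $z_i$. Replace the variable at $a0^{d-1-k}$ by the bit that leads to the leaf labeled $a_1\oplus\dots\oplus a_k$. Replace the other variables on the paths by 0. This is a $(k,r)$-parity with $r\le n^{1/3}\log n$, and Lemma 2 applies.

**Theorem 2.** *Any algorithm $p$-learns a random decision tree with $n$ variables and depth $\log n$ with probability at most $O(n^{-1/3}\log^2n)+p^4n^{-\Omega(\log n)}$. In particular, polynomially many statistical queries do not suffice for weak learning under arbitrary distributions.*

## 5 Random Deterministic Finite Acceptors

We run the machine from two states at once along a random string. In each block of the string, the pigeonhole principle supplies a second route to the same unordered pair of states. Exchanging the two transitions that begin this route flips the output on exactly the examples that take it.

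### 5.1 Model

The target $M$ has a set $Q$ of $n$ states and a fixed start state $q_0$. Its transition function $\delta:Q\times\Sigma\to Q$ and its set of accepting states are independent and uniform. Write $M(x)\in\Sigma$ for its output on $x$, and fix a second state $q_1\ne q_0$.

### 5.2 Detours

Let $m\ge1$, $\ell=\lceil3\log n\rceil$ and $L=(m+1)\ell$. Divide each $x\in\Sigma^L$ into $m+1$ blocks of length $\ell$. Let $P_t(x)$ be the *unordered* set of states reached from $q_0$ and $q_1$ on the first $t$ letters of $x$. The sequence $P_0(x),\dots,P_L(x)$ is the *track* of $x$. Call $x$ *clean* if its track consists of pairwise disjoint sets of size two.

A *$j$-detour* of a clean string $x$ is a clean string $y\ne x$ that agrees with $x$ outside block $j$ and has $P_{j\ell}(y)=P_{j\ell}(x)$. The two tracks then agree along the common prefix of $x$ and $y$, and again from time $j\ell$ on.

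Call $(M,x)$ *good* if

1. $x$ is clean,
2. $x$ has a $j$-detour for each $j=1,\dots,m$, and
3. for some $T$ with $m\ell\le T\le L$, exactly one state of $P_T(x)$ is accepting.

Choose $x$ uniformly and independently of $M$. We bound the probability that each condition fails.

For condition 1, fix $x$ and reveal the $2L$ transitions of the two runs in order of time. Until a state repeats, each transition is new, and it leads to an earlier state with probability at most $(2L+2)/n$. So the condition fails with probability $O(L^2/n)$.

For condition 2, fix $M$, $j$ and the letters outside block $j$. Two clean completions with the same $P_{j\ell}$ are $j$-detours of each other. Hence at most $n^2$ of the $2^\ell\ge n^3$ completions are clean and have no $j$-detour. Summing over $j$, condition 1 holds and condition 2 fails with probability at most $m/n$.

For condition 3, fix $\delta$ and a clean $x$. The $\ell+1$ pairs in question are disjoint, so the condition fails with probability $2^{-\ell-1}$. Altogether,
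$$\Pr[(M,x)\text{ is not good}]=O(L^2/n).\tag{2}$$

### 5.3 Switches

Let $(M,x)$ be good. For $j=1,\dots,m$, let $y_j$ be the $j$-detour that has the *longest common prefix* with $x$, breaking ties lexicographically. Let $t_j$ be the length of this prefix, so that $(j-1)\ell\le t_j<j\ell$. Take the least $T$ in condition 3. The *record* of $(M,x)$ consists of $x$, its track, $y_1,\dots,y_m$ and $T$.

A record determines $m$ operations on machines. Write $P_{t_j}(x)=\{q,q'\}$ and let $b$ be letter $t_j+1$ of $y_j$. The *switch* $\sigma_j$ exchanges the values $\delta(q,b)$ and $\delta(q',b)$. The switches are involutions, and they commute because the pairs $P_{t_j}(x)$ are disjoint.

We claim that $(\sigma_jM,x)$ is good and has the same record as $(M,x)$. The claim rests on one observation.

> If, in one of the machines $M$ and $\sigma_jM$, a string $y$ is clean and $P_{t_j}(y)=\{q,q'\}$, then $y$ has the same track in both.

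Indeed, that track meets $\{q,q'\}$ only at time $t_j$, and exchanging two successors does not change the set they form.

The observation applies to $x$, so its track and $T$ are unchanged. Next let $1\le i\le m$, and let $y$ be an $i$-detour, in either machine, that shares its first $t_i$ letters with $x$. If $j\le i$ then $t_j\le t_i$, and if $j>i$ then $t_j\ge i\ell$. In both cases $P_{t_j}(y)=P_{t_j}(x)$, so the observation applies to $y$. Thus the two machines have the same $i$-detours sharing their first $t_i$ letters with $x$. These include $y_i$, so both machines select $y_i$. This proves the claim.

### 5.4 Embedding Parity

Fix a record. For $z\in\Sigma^m$, form $x_z$ from $x$ by substituting block $i$ of $y_i$ whenever $z_i=1$, and then keeping the first $T$ letters. We show that every machine $M$ with this record satisfies
$$(\sigma_jM)(x_z)=M(x_z)\oplus z_j.\tag{3}$$

In $M$, the tracks of $x$ and $y_i$ agree at both ends of block $i$. So within each block, the track of $x_z$ follows the track of one of $x,y_1,\dots,y_m$, and it ends at $P_T(x)$. Each of these strings is clean, and its track equals $P_{t_j}(x)$ at time $t_j$. Hence the track of $x_z$ equals $P_{t_j}(x)$ at time $t_j$ and is disjoint from it at all other times.

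If $z_j=0$, the next letter at that time is not $b$, and the switch has no effect. If $z_j=1$, the next letter is $b$, and the switch makes the runs from $q_0$ and $q_1$ trade places from then on. Exactly one state of $P_T(x)$ is accepting, so the output flips. This proves (3).

By Section 5.3, the machines with our record are partitioned into orbits $\{\sigma_SM:S\subseteq\{1,\dots,m\}\}$, where $\sigma_S=\prod_{j\in S}\sigma_j$. Repeated use of (3) gives
$$(\sigma_SM)(x_z)=M(x_z)\oplus\bigoplus_{j\in S}z_j.$$
Each orbit is therefore a family of $2^m$ concepts that are orthogonal under the distribution of $x_z$ for uniform $z$. By Lemma 1, $A$ $p$-learns at most a fraction $2p^4/2^m$ of each orbit. All pairs $(M,x)$ are equally likely, so summing over records and using (2) gives
$$\Pr[A\ p\text{-learns }M]\le O(L^2/n)+2p^4\,2^{-m},\tag{4}$$
provided that $X$ contains the strings of length at most $L$. Given a constant $c>0$, take $m=\lfloor(c\log^3n)/\ell\rfloor-1=\Theta(\log^2n)$.

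**Theorem 3.** *Fix $c>0$. On strings of length at most $c\log^3n$, any algorithm $p$-learns a random DFA with $n$ states with probability at most $O(n^{-1}\log^6n)+p^4n^{-\Omega(\log n)}$. In particular, polynomially many statistical queries do not suffice for weak learning under arbitrary distributions.*

## 6 Discussion

Theorems 1, 2 and 3 imply the theorems with the same numbers in [2]. Their bounds remain $o(1)$ for $p=n^{\epsilon\log n}$ with a small constant $\epsilon>0$. The proofs also apply when the learner is told $D$, since each orthogonal family shares one distribution.

Other choices of $m$ in (4) give more. Any length bound that is $\omega(\log^2n)$ rules out polynomial $p$, and strings of length $O(n^{1/3}\log n)$ force $p=2^{\Omega(n^{1/3})}$. The argument spends $\Theta(\log n)$ letters on each hidden bit, so it does not decide whether every length bound that is $\omega(\log n)$ already makes random DFAs hard.
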